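\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage[american]{babel}
\usepackage{cite,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{\LARGE\bf Sharp Convergence Orders for Basis Function Approximations of Constrained Infinite-Horizon Linear-Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expanding state and input in decaying basis functions gives two finite dimensional problems whose values enclose the optimal cost of a constrained infinite-horizon linear-quadratic problem. We determine how fast this enclosure closes. The system is assumed controllable, the constraint sets are closed convex neighborhoods of the origin, and the initial state is interior to the feasible set. For every basis generated by a stable linear differential equation, the error of the upper bound is at most a constant times the square of Newman's approximation index, once this index is small. The same holds for the tightest lower bound if the exponents of the basis lie in a sector away from the origin and the constraint sets are compact up to a subspace. With $s$ functions, this gives the order $s^{-1}$ for the Laguerre basis and $s^{-2}$ for an explicit basis that is independent of the problem. For polytopic input constraints without state constraints, the orders are $s^{-3/2}$ and $s^{-3}$. All four exponents are sharp, and no basis improves on the exponents two and three in the worst case.
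\end{abstract}

\section{Introduction}
A predictive controller can keep an infinite horizon if its trajectories are taken from a finite dimensional, shift invariant space of decaying functions, \cite{ACC}. Muehlebach and D'Andrea \cite{MD16} study the resulting cost $J_s$, where $s$ is the dimension of the space, together with the cost $\tilde J_s$ of a Galerkin relaxation. Their main theorem states that both sequences are monotone, that they enclose the true cost $J_\infty$, and that the minimizers belonging to $J_s$ converge. It does not identify the limits. These are shown to agree under further hypotheses, among them feasibility for some $s$ and an asymptotic inclusion between the two families of constraint sets. The later notes \cite{MD18} construct such families for polyhedral constraints and return to the question of convergence. We are not aware of a convergence rate for either sequence. Rates are known for other spectral schemes on a finite horizon, such as Gauss collocation with input constraints, \cite{Hager}, where dynamics and constraints are imposed at the nodes only.

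This article turns the theorem of \cite{MD16} into a quantitative one. Under controllability and interiority assumptions, we bound $J_s-J_\infty$ by an explicit function of the exponents of the basis, for every basis and for general convex state and input constraints. Feasibility for large $s$ is part of the conclusion. The same bound is proved for $J_\infty-\tilde J_s$ under a sector condition on the exponents and a compactness condition on the constraints. An example shows that completeness of the basis does not suffice for this second result. We also find the best order that any basis can attain, both for general convex constraints and for polytopic input constraints.

The function of the exponents that governs the error is the index in Newman's M\"untz--Jackson theorem, \cite{Newman}, and the use of Blaschke products and duality comes from that theory. A Jackson estimate alone is too weak here, because a constraint violation of size $\eps$ is repaired at a cost of order $\eps$. The main step is therefore to approximate a feasible average of the optimal trajectory with error $\eps$ overall and error $\eps^2$ on the interval where constraints can be active. Our lower estimates use singular values of Hankel matrices, an idea taken from rational approximation, \cite{GLP,BCQ}.

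\section{Problem Formulation}
We write $z=(x,u)$ and $\Z=\X\times\U\subset\R^n\times\R^m$, and consider
\begin{equation}\label{eq:P}
J_\infty:=\min\tfrac12\|z\|^2\quad\text{s.t.}\quad \dot x=Ax+Bu,\quad x(0)=x_0,\quad z(t)\in\Z\ \text{ for a.e. } t\ge0.
\end{equation}
Here $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(0,\infty)$. The norms of $L^q(0,\infty)$ and $L^q(I)$ are $\|\cdot\|_q$ and $\|\cdot\|_{q,I}$. A \emph{trajectory} is any $y=(y_x,y_u)\in L^2$ with $\dot y_x=Ay_x+By_u$. From now on $z$ denotes the minimizer of \eqref{eq:P}. The standing assumptions on the problem are:
\begin{itemize}
\item[E1)] $(A,B)$ is controllable. The sets $\X$ and $\U$ are closed and convex and have $0$ in their interiors.
\item[E2)] $x_0$ is interior to the set $\mathcal F$ of initial states for which \eqref{eq:P} is feasible.
\end{itemize}
Let $\Pi$ be the stabilizing solution of $A\T\Pi+\Pi A-\Pi BB\T\Pi+I=0$, let $A_c:=A-BB\T\Pi$, and fix $\alpha>0$ such that $A_c+\alpha I$ is Hurwitz. If $\X=\R^n$, then $\mathcal F$ is open, so that E2) means feasibility. Indeed, an input that steers $x_0$ close to the origin does the same for nearby states, and the feedback $u=-B\T\Pi x$ is admissible from there on.\footnote{With state constraints, E2) cannot be replaced by feasibility. For $\dot x_1=x_2$, $\dot x_2=u$, $x_1\le1$, $|u|\le1$ and $x_0=(1/2,1)$, every admissible input equals $-1$ on $[0,1]$. No decaying analytic function does so.}

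As in \cite{MD16}, the real basis functions $\tau^s=(\tau_1,\dots,\tau_s)$ satisfy:
\begin{itemize}
\item[A1)] They are orthonormal in $L^2(0,\infty)$.
\item[A2)] $\dot\tau^s=M_s\tau^s$ for a Hurwitz matrix $M_s$.
\end{itemize}
We denote the eigenvalues of $M_s$ by $-\lambda_1,\dots,-\lambda_s$ and call the $\lambda_k$ the \emph{exponents}. Nonreal exponents are added in conjugate pairs, and $s$ runs through the integers for which A2) holds. The span $V_s$ consists of the real linear combinations of the functions $t^je^{-\lambda_kt}$, with $j$ less than the multiplicity of $\lambda_k$. It is invariant under differentiation and left shifts. For vector valued functions, membership in $V_s$ is meant componentwise. The orthogonal projection onto $V_s$ is $P_s$. We define
\begin{equation}\label{eq:index}
\Theta_s(\zeta):=\prod_{k=1}^s\frac{\zeta-\bar\lambda_k}{\zeta+\lambda_k},\qquad
\eps_s:=\sup_{\re\zeta=\alpha}\frac{|\Theta_s(\zeta)|}{|\zeta|},\qquad
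S_s:=\sum_{k=1}^s\frac{\re\lambda_k}{1+|\lambda_k|^2}.
\end{equation}
The number $\eps_s$ is Newman's index on the line $\re\zeta=\alpha$, and $S_s\to\infty$ is Sz\'asz's criterion for completeness in $L^2$, \cite{Szasz}. Two bases are singled out, each with a scale $h_s$:
\begin{itemize}
\item the \emph{Laguerre basis}, where $\lambda_k=\lambda>0$ for all $k$, and $h_s:=s^{-1/2}$;
\item the \emph{odd-part basis}, where $\lambda_k$ is the largest odd divisor of $k$, and $h_s:=s^{-1}$. Its exponents are $1,1,3,1,5,3,7,1,\dots$
\end{itemize}

\subsection{The finite dimensional problems}
Let $\sigma(\gamma):=\sup_{y\in\Z}\gamma\T y$ and $\cL q:=(\dot q+A\T q,B\T q)$. The two approximations are
\begin{align}
J_s&:=\inf_{y\in V_s}\tfrac12\|y\|^2\quad\text{s.t.}\quad y\text{ is a trajectory},\quad y_x(0)=x_0,\quad y(t)\in\Z\ \ \forall t\ge0,\label{eq:U}\\
\tilde J_s&:=\inf_{y\in V_s}\tfrac12\|y\|^2\quad\text{s.t.}\quad \ip y{\cL q}+q(0)\T x_0=0,\quad \ip y\gamma\le\int_0^\infty\!\sigma(\gamma)\dd t\quad\forall q,\gamma\in V_s,\label{eq:L}
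\end{align}
with minimizers $z_s$ and $\tilde z_s$. An integration by parts turns the equality in \eqref{eq:L} into the Galerkin equation of \cite{MD16}.

The constraint sets in \cite{MD16} are described by axioms, labeled B0)--B2) and C0)--C2) there. A choice has to be made, since the axioms allow the lower problem to ignore the constraints. Problem \eqref{eq:U} uses the largest sets permitted. Problem \eqref{eq:L} uses the smallest, because $\int\sigma(\gamma)\dd t$ is the support function of $\{P_sy:y\in L^2,\ y(t)\in\Z\}$, by the interchange of supremum and integral, \cite[Thm.~14.60]{RW}. Thus $J_s$ and $\tilde J_s$ are the tightest bounds of that framework, and lower estimates for their errors apply to every other choice.

Since $z$ is the element of least norm in a convex set containing $z_s$, and since $P_sz$ is feasible for \eqref{eq:L},
\begin{equation}\label{eq:basic}
J_s-J_\infty\ge\tfrac12\|z_s-z\|^2\ge\tfrac12\|z-P_sz\|^2,\qquad J_\infty-\tilde J_s\ge\tfrac12\|z-P_sz\|^2 .
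\end{equation}
For the rate of $\tilde J_s$ we use two more assumptions:
\begin{itemize}
\item[F1)] There are $a>0$ and $\kappa\ge1$ with $\re\lambda_k\ge a$ and $|\lambda_k|\le\kappa\re\lambda_k$ for all $k$.
\item[F2)] Each of $\X$ and $\U$ is the sum of a compact set and a linear subspace.
\end{itemize}
Both bases above satisfy F1).

\section{Main results}
The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, on $\alpha$, and, where F1) is assumed, on $a$ and $\kappa$. They never depend on $s$, and they depend on the basis only in statements about one particular basis.

\begin{theorem}\label{thm:main}
Let A1), A2), E1) and E2) hold.\\
1) There are $\eps_*>0$ and $C$ such that, for every basis and every $s$ with $\eps_s\le\eps_*$, problem \eqref{eq:U} is feasible and
\[
J_s-J_\infty+\|z_s-z\|^2\le C\eps_s^2 .
\]
Moreover, $\eps_s^2\le C/S_s$, so that $J_s\to J_\infty$ for every complete basis. The Laguerre and odd-part bases satisfy $\eps_s\le Ch_s$.\\
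2) If F1) and F2) hold as well, then, after adjusting $\eps_*$ and $C$, the condition $\eps_s\le\eps_*$ implies
\[
J_\infty-\tilde J_s+\|\tilde z_s-z\|^2\le C\eps_s^2 .
\]
3) If $\X=\R^n$ and $\U$ is a compact polytope, then for the Laguerre and odd-part bases and all large $s$,
\[
J_s-\tilde J_s+\|z_s-z\|^2+\|\tilde z_s-z\|^2\le Ch_s^3 .
\]
\end{theorem}

The second theorem shows that these orders cannot be raised and that conditions on the basis are needed. The \emph{two errors} are $J_s-J_\infty$ and $J_\infty-\tilde J_s$. All problems in the theorem satisfy E1), E2) and F2).

\begin{theorem}\label{thm:sharp}
1) In the setting of Thm.~\ref{thm:main}, part 3), suppose that $\dot u$ jumps at some positive time. For all large $s$, the two errors are at least $cs^{-3}$ for every basis, and at least $cs^{-3/2}$ for the Laguerre basis.\\
2) There is a problem with $\X=\R$ and compact $\U\subset\R^2$ such that, for all large $s$, the two errors are at least $cs^{-2}(\log s)^{-6}$ for every basis, and at least $cs^{-1}(\log s)^{-6}$ for the Laguerre basis.\\
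3) If $S_s$ is bounded, there is an unconstrained scalar problem for which neither error tends to zero.\\
4) There are a basis with $S_s\to\infty$ and a scalar problem with $\X=\R$ and $\U=[-1,1]$ for which $\sup_s\tilde J_s<J_\infty=\lim_sJ_s$.
\end{theorem}

We begin with the size of the index. The identity $|\zeta+\lambda|^2-|\zeta-\bar\lambda|^2=4\re\zeta\re\lambda$ and the inequalities $1-1/y\le\log y\le y-1$ give, for $\re\zeta>0$,
\begin{equation}\label{eq:log}
\sum_{k\le s}\frac{2\re\zeta\re\lambda_k}{|\zeta+\lambda_k|^2}\le-\log|\Theta_s(\zeta)|\le\sum_{k\le s}\frac{2\re\zeta\re\lambda_k}{|\zeta-\bar\lambda_k|^2}.
\end{equation}

\begin{proposition}\label{prop:index}
Let $r>0$ and $\re\zeta=\alpha$. Every basis satisfies $|\Theta_s(\zeta)|\le C_r(|\zeta|/\sqrt{S_s})^r$. The Laguerre and odd-part bases satisfy $|\Theta_s(\zeta)|\le C_r(h_s|\zeta|)^r$.
\end{proposition}
\begin{proof}
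Since $|\zeta+\lambda|^2\le(1+\alpha^{-2})|\zeta|^2(1+|\lambda|^2)$, we get $|\Theta_s(\zeta)|\le\exp(-cS_s/|\zeta|^2)$ from \eqref{eq:log}. This proves the first claim and the Laguerre case. For the odd-part basis fix an integer $N$, and keep in \eqref{eq:log} only the indices $k=2^jq$ with $0\le j<N$ and odd $q\ge|\zeta|$. Then
\[
-\log|\Theta_s(\zeta)|\ge\frac\alpha2\sum_{j<N}\ \sum_{\substack{q\text{ odd}\\|\zeta|\le q\le2^{-j}s}}\frac1q
\ge\frac\alpha4\sum_{j<N}\log\frac{2^{-j}s}{|\zeta|+2}\ge\frac{\alpha N}4\log\frac s{|\zeta|}-C_N .
\]
Choose $N\ge4r/\alpha$, and use $|\Theta_s(\zeta)|\le1$ when $|\zeta|>s$.
\end{proof}

Next we derive the optimality system and compare the solution with its time shifts $f^\theta:=f(\cdot+\theta)$. This is the classical difference quotient method, and it needs no information about the contact times.

\begin{proposition}\label{prop:kkt}
There are $t_0\in(0,1]$, $T>0$, a continuation of $z$ to $[-4t_0,\infty)$ that satisfies the dynamics and the constraints, a function $p$ of bounded variation, and a finite measure $\xi=(\nu,\mu\dd t)$ supported in $[-4t_0,T]$ such that
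\begin{equation}\label{eq:kkt}
z+\cL p+\xi=0,\qquad (y-z)\T\xi\ \text{ is a nonpositive measure for every }y\in\Z .
\end{equation}
On $[-4t_0,4t_0]$, $\nu$ vanishes and $p$, $u$, $\dot x$ are Lipschitz. For $t\ge T$ we have $\dot x=A_cx$, $p=\Pi x$, $u=-B\T p$. Every trajectory $y$ satisfies
\begin{equation}\label{eq:cost}
\tfrac12\|y\|^2-\tfrac12\|z\|^2=\tfrac12\|y-z\|^2+\ip\xi{z-y}+p(0)\T(y_x(0)-x_0).
\end{equation}
For $|\theta|\le t_0$,
\begin{equation}\label{eq:shift}
\|z-z^\theta\|^2+\ip\xi{z-z^\theta}+\ip{\xi^\theta}{z^\theta-z}\le C\theta^2,
\end{equation}
and all three terms are nonnegative. In particular, $e^{\alpha t}z\in H^1(-4t_0,\infty)$.
\end{proposition}
\begin{proof}
For initial states in a small open ball around $0$, the unconstrained regulator stays in the interior of $\Z$ and is therefore optimal. Since $x\in H^1$, some $x(T)$ lies in this ball, and $z$ follows the regulator after $T$. Hence $u$ is a local minimizer of $\frac12\int_0^T|z|^2\dd t+\frac12x(T)\T\Pi x(T)$ under the constraints on $[0,T]$. By convexity it is a global minimizer.

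By E2), $(1+\eta)x_0\in\mathcal F$ for some $\eta>0$. Dividing an admissible trajectory from that point by $1+\eta$ gives an admissible trajectory from $x_0$ whose state is interior to the convex set $\mathcal K\subset C([0,T];\R^n)$ of $\X$-valued functions. The sum and chain rules for subdifferentials, \cite[Ch.~I, Sec.~5]{ET}, now give a measure $\nu$, normal to $\mathcal K$ at $x$, such that $u$ minimizes the above cost plus $\int x\T\!\dd\nu$ over all $\U$-valued inputs. Testing normality with $x+f\,(y-x)$, for continuous $0\le f\le1$ and $y\in\X$, shows that $(y-x)\T\nu\le0$. So the density of $\nu$ with respect to $|\nu|$ is normal to $\X$ at $x(t)$, and $\nu$ vanishes near $0$ and $T$.

Define $p$ by $\dot p=-A\T p-x-\nu$ and $p(T)=\Pi x(T)$. Minimality of $u$ means $u=\proj_\U(-B\T p)$, so $\mu:=-u-B\T p$ is normal to $\U$ at $u$. For $t>T$ put $p=\Pi x$ and $\xi=0$. Near $t=0$,
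\begin{equation}\label{eq:ham}
\dot x=Ax+B\proj_\U(-B\T p),\qquad\dot p=-A\T p-x .
\end{equation}
This system is Lipschitz and $x_0$ is interior to $\X$. Solving it backwards for a short time gives the continuation.

Integration by parts in \eqref{eq:kkt} yields $\ip{z^\theta+\xi^\theta}y=p(\theta)\T y_x(0)$ for every trajectory $y$. With $\theta=0$ and $y-z$ in place of $y$, this is \eqref{eq:cost}. Subtracting the identities for $0$ and $\theta$, with $y=z-z^\theta$, shows that the left side of \eqref{eq:shift} equals $(p(0)-p(\theta))\T(x(0)-x(\theta))\le C\theta^2$. The signs follow from normality. Finally, \eqref{eq:shift} bounds the difference quotients of $z$ in $L^2$, and the tail of $z$ decays faster than $e^{-\alpha t}$.
\end{proof}

We multiply $z$, $p$ and $\xi$ by a smooth cutoff that vanishes near $-4t_0$ and equals one on $[-3t_0,\infty)$, and regard them as defined on $\R$. Let $\cH^r$ be the class of functions $f$ that vanish on a left half-line and satisfy $e^{\alpha t}f\in H^r(\R)$. Then $z\in\cH^1$.

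The approximation arguments use three tools. The first is duality. Write $\hat f(\zeta)=\int_\R e^{-\zeta t}f\dd t$, and extend functions in $L^2(0,\infty)$ by zero. Such a function $\psi$ is orthogonal to $V_s$ exactly when $\hat\psi$ vanishes at the exponents, with multiplicity. By the Paley--Wiener theorem this means $\hat\psi=\Theta_s\hat\varphi$ for some $\varphi\in L^2(0,\infty)$. We then have $|\hat\psi|=|\hat\varphi|$ on the imaginary axis. If $\beta>0$ and $e^{\beta t}F\in L^2(\R)$, Parseval's identity gives
\begin{equation}\label{eq:pars}
\ip\psi F=\frac1{2\pi}\int_\R\Theta_s(\beta+\ii\omega)\,\hat\varphi(\beta+\ii\omega)\,\overline{\hat F(-\beta+\ii\omega)}\dd\omega .
\end{equation}

The second is the operator $R_\beta f:=\beta\int_0^\infty e^{-\beta\theta}f^\theta\dd\theta$, which inverts $f\mapsto f-\dot f/\beta$. It maps $V_s$ into itself, is a contraction on every $L^q(0,\infty)$, and satisfies $\|R_\beta f\|_\infty\le\sqrt\beta\,\|f\|$. Also, $R_1$ is bounded from $L^2$ to $H^1$.

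The third is a Jackson kernel with a Gaussian window. The Fourier transform of $K(t):=(\sin(t/8)/t)^8$ is supported in $[-1,1]$. For $\Omega\ge1$ let $\rho_0$ be the probability density proportional to $\Omega K(\Omega t)e^{-\Omega t^2}$, and let $\rho$ be its normalized restriction to $[-t_0,t_0]$. Both are even, and the normalizing factors are bounded. We have
\begin{gather}
\int(1+\Omega|t|)^6\rho\dd t\le C,\qquad\|\rho-\rho_0\|_{q,\R}\le C\Omega e^{-\Omega t_0^2}\quad(1\le q\le\infty),\label{eq:mom}\\
|\hat\rho_0(-\beta+\ii\omega)|\le C\sqrt\Omega\,\exp\frac{\beta^2-(|\omega|-\Omega)_+^2}{4\Omega}.\label{eq:gauss}
\end{gather}
The bounds \eqref{eq:mom} follow from $K(t)\le C(1+|t|)^{-8}$. For \eqref{eq:gauss}, insert the Fourier representation of $K$ and evaluate the Gaussian integral.

From here on we abbreviate $\eps=\eps_s$ and take $\Omega=c_0/\eps$, where $c_0$ is a small fixed number. The next proposition is the main step. It places no restriction on the exponents.

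\begin{proposition}\label{prop:local}
Let $T_1>0$, let $c_0$ be small enough in terms of $T_1$ and $\alpha$, and let $f\in\cH^1$. If $\eps$ is small enough, there is $g\in V_s$ such that $e:=\rho*f-g$ satisfies
\begin{equation}\label{eq:three}
\|e\|\le C\eps,\qquad\|e\|_\infty\le C\eps^{1/2},\qquad\|e\|_{\infty,[0,T_1]}\le C\eps^2 .
\end{equation}
Neither $C$ nor the threshold for $\eps$ depends on the basis.
\end{proposition}
\begin{proof}
Put $w(\omega):=(1+(|\omega|-2\Omega)_+)^{-2}$ and $\|\psi\|_w^2:=\frac1{2\pi}\int w(\omega)^2|\hat\psi(\ii\omega)|^2\dd\omega$. We have $w(\omega)\le(1+|\omega-\omega'|)^2w(\omega')$. By Young's inequality, multiplication by a fixed Schwartz function is therefore bounded for $\|\cdot\|_w$, uniformly in $\Omega$.

Let $\psi\perp V_s$ and $\hat\psi=\Theta_s\hat\varphi$. Since $e^{-\alpha t}$ agrees with a Schwartz function on $[0,\infty)$,
\begin{equation}\label{eq:w1}
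\|e^{-\alpha t}\varphi\|_w\le C\|\varphi\|_w=C\|\psi\|_w .
\end{equation}
We may assume $\Omega\ge\alpha$. For $|\omega|\le3\Omega$ we have $|\Theta_s(\alpha+\ii\omega)|\le4c_0$, and for $|\omega|>3\Omega$ we have $w\le\Omega^{-2}$. Hence
\[
\|e^{-\alpha t}\psi\|_w\le Cc_0\|\psi\|_w+\Omega^{-2}\|\psi\| .
\]
Let $I=[0,T_1+1]$ and $I'=(T_1+1,\infty)$, and choose $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$ and $\chi=1$ on $I$. From $\psi=(1-\chi)\psi+(\chi e^{\alpha t})(e^{-\alpha t}\psi)$ we obtain
\[
\|\psi\|_w\le\|\psi\|_{2,I'}+Cc_0\|\psi\|_w+C\Omega^{-2}\|\psi\|,
\]
where $C$ depends only on $T_1$ and $\alpha$. For $Cc_0\le1/2$ the middle term is absorbed, and
\begin{equation}\label{eq:obs}
\|\psi\|_w\le2\|\psi\|_{2,I'}+C\Omega^{-2}\|\psi\| .
\end{equation}

Now let $F:=(\rho_0-\dot\rho_0/\Omega)*f$. For $\zeta=-\alpha+\ii\omega$ we have $|(1-\zeta/\Omega)\hat\rho_0(\zeta)|\le Cw(\omega)$. This follows from $\int e^{\alpha t}\rho_0\dd t\le C$ if $|\omega|\le2\Omega$, and from \eqref{eq:gauss} otherwise. Apply \eqref{eq:pars} with $\beta=\alpha$, the bound $|\Theta_s(\alpha+\ii\omega)|\le\eps|\alpha+\ii\omega|$, and the Cauchy--Schwarz inequality. Together with \eqref{eq:w1} and \eqref{eq:obs}, this gives
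\[
|\ip\psi F|\le C\eps\,\|e^{-\alpha t}\varphi\|_w\,\|e^{\alpha t}f\|_{H^1(\R)}\le C\big(\eps^6\|\psi\|_{2,I}^2+\eps^2\|\psi\|_{2,I'}^2\big)^{1/2}.
\]
By the Hahn--Banach theorem, the functional $\psi\mapsto\ip\psi F$ on $V_s^\perp$ extends to $L^2(0,\infty)$ with the same bound. The extension is represented by a function $e_0$ with
\[
\|e_0\|_{2,I}\le C\eps^3,\qquad\|e_0\|_{2,I'}\le C\eps,\qquad F-e_0\in V_s .
\]
Set $g:=R_\Omega(F-e_0)$, so that $\rho_0*f-g=R_\Omega e_0$ on $[0,\infty)$. This function satisfies the first two bounds in \eqref{eq:three}. On $[0,T_1]$ it is bounded by $\sqrt\Omega\,(\|e_0\|_{2,I}+e^{-\Omega}\|e_0\|)\le C\eps^{5/2}$. By \eqref{eq:mom}, replacing $\rho_0$ by $\rho$ adds an error that is exponentially small in $\Omega$.
\end{proof}

It remains to restore the dynamics, the constraints and the initial condition without losing this accuracy.

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 1)]
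The bounds on $\eps_s$ are contained in Prop.~\ref{prop:index}. By \eqref{eq:basic}, it suffices to estimate $J_s$. The average $\bar z:=\rho*z$ is a trajectory with values in $\Z$. Since $\rho$ is even and $\dot x$ is Lipschitz near $0$, \eqref{eq:shift} and \eqref{eq:mom} give
\begin{equation}\label{eq:avg}
\|\bar z-z\|^2+\ip\xi{z-\bar z}+|\bar x(0)-x_0|\le C\eps^2 .
\end{equation}
Let $\Z$ contain the ball of radius $r_0$ around $0$, and choose $T'\ge T+2$ such that $|z(t)|\le r_0/2$ for $t\ge T'-1$. Prop.~\ref{prop:local}, applied to the components of $z$ with $T_1=T'+1$, provides an approximation $g\in V_s$ of $\bar z$.

\emph{Dynamics.} By controllability, there are smooth matrix functions $W_x,W_u$ on $[0,1]$ with $-\dot W_x=AW_x+BW_u$, $W_x(0)=I$ and $W_x(1)=0$. Define
\[
\mathcal Dy:=y+\int_0^1\begin{pmatrix}W_x(\theta)\\W_u(\theta)\end{pmatrix}(\dot y_x-Ay_x-By_u)^\theta\dd\theta .
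\]
This operator fixes trajectories and maps $V_s$ into itself. Integration by parts in $\theta$ shows that $\mathcal Dg$ is a trajectory. It also expresses $\mathcal Dy(t)$ through $y(t)$, $y(t+1)$ and an integral of $y$ over $[t,t+1]$ against a bounded kernel. Thus $\mathcal Dg-\bar z=\mathcal D(g-\bar z)$ satisfies \eqref{eq:three}, with $T'$ in place of $T_1$.

\emph{Constraints.} For $t\le T'$, the point $\mathcal Dg(t)$ is within $C\eps^2$ of $\Z$ and hence lies in $(1+C\eps^2/r_0)\Z$. For $t\ge T'$ and small $\eps$, its norm is at most $r_0$. Therefore $y:=\mathcal Dg/(1+C\eps^2/r_0)$ is a $\Z$-valued trajectory in $V_s$, and $y-\bar z$ obeys the same three bounds. As $\xi$ is finite and vanishes after $T$, \eqref{eq:cost} and \eqref{eq:avg} yield
\begin{equation}\label{eq:near}
\tfrac12\|y\|^2\le J_\infty+C\eps^2,\qquad|y_x(0)-x_0|\le C\eps^2 .
\end{equation}

\emph{Initial condition.} As a function of the initial state, $J_s$ is convex and nonnegative. Choose a simplex in the interior of $\mathcal F$ that has $x_0$ in its interior, and apply \eqref{eq:near} at each vertex. Then $J_s\le C$ at points within $C\eps^2$ of the vertices. For small $\eps$, the convex hull of these points contains a fixed ball around $x_0$. So $0\le J_s\le C$ on this ball, and $J_s$ is Lipschitz on the ball of half the radius, with a constant independent of the basis and of $s$. With \eqref{eq:near} we conclude that $J_s(x_0)\le J_s(y_x(0))+C\eps^2\le J_\infty+C\eps^2$.
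\end{proof}

For the lower approximation we have to approximate the multiplier $\xi$. It is only a measure, and its error is charged in $L^1$ over the whole half-line. This is where F1) enters.

\begin{proposition}\label{prop:measure}
Let F1) hold, let $T_1>0$, and let $c_0$ be small enough in terms of $T_1$, $\alpha$ and $\kappa$. If $\eps$ is small enough, then for every measure $f$ on $[-T_1,T_1]$ of total variation at most one there is $g\in V_s$ with $\|\rho*f-g\|_q\le C\eps^3$ for $q=1,2,\infty$.
\end{proposition}
\begin{proof}
Put $Q:=\sum_{k\le s}\re\lambda_k/(|\lambda_k|^2+\Omega^2)$. By F1), $|\alpha+\ii\Omega-\bar\lambda_k|^2\ge c(|\lambda_k|^2+\Omega^2)$ for large $\Omega$. Since $|\Theta_s(\alpha+\ii\Omega)|\le2c_0$, the right inequality in \eqref{eq:log} gives $Q\ge c\log(1/(2c_0))$, where $c$ depends only on $\alpha$ and $\kappa$. Let $L:=T_1+2$ and $N:=1+\sqrt{8L}$. If $c_0$ is small, the left inequality in \eqref{eq:log} gives
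\[
|\Theta_s(\Omega+\ii\omega)|\le\exp\Big(-\frac{\Omega Q}{1+N^2}\Big)\le e^{-L\Omega}\qquad\text{for }|\omega|\le N\Omega .
\]
For $|\omega|>N\Omega$ we have $(|\omega|-\Omega)^2/(8\Omega)\ge L\Omega$ instead. Let $F:=(\rho_0-\dot\rho_0/\Omega)*f$. Using \eqref{eq:gauss} and $|\hat f(-\Omega+\ii\omega)|\le e^{\Omega T_1}$, we find in both ranges
\[
|\Theta_s(\Omega+\ii\omega)\hat F(-\Omega+\ii\omega)|\le C\Big(2+\frac{|\omega|}\Omega\Big)\sqrt\Omega\,\exp\Big(-\frac{7\Omega}4-\frac{(|\omega|-\Omega)_+^2}{8\Omega}\Big).
\]
So \eqref{eq:pars} with $\beta=\Omega$ yields $|\ip\psi F|\le Ce^{-\Omega}\|e^{-\Omega t}\varphi\|$ whenever $\hat\psi=\Theta_s\hat\varphi$. Let $e_0:=F-P_sF$ on $[0,\infty)$, and write $\hat e_0=\Theta_s\hat\varphi_0$. Then $\ip\psi F=\ip\varphi{\varphi_0}$, and since $\varphi$ is arbitrary, $\|e^{\Omega t}\varphi_0\|\le Ce^{-\Omega}$.

By F1) and Prop.~\ref{prop:index}, $\sum_{k\le s}1/\re\lambda_k\le CS_s\le C\eps^{-2}$. If $\eps^2\le a/2$, it follows that
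\[
\sup_{\re\zeta\ge-\eps^2}|\Theta_s(\zeta)|\le\prod_{k\le s}\frac{\re\lambda_k+\eps^2}{\re\lambda_k-\eps^2}\le\exp\sum_{k\le s}\frac{4\eps^2}{\re\lambda_k}\le C .
\]
Hence $\|e^{\eps^2t}e_0\|\le Ce^{-\Omega}$, and $\|e_0\|_1\le C\eps^{-1}e^{-\Omega}$ by the Cauchy--Schwarz inequality. With $g:=R_\Omega P_sF$ we have $\rho_0*f-g=R_\Omega e_0$. The claim follows from the bounds on $R_\Omega$ and from \eqref{eq:mom}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 2)]
For $q,\gamma\in V_s$ put $y:=-\cL q-\gamma$. Both $z$ and $\tilde z_s$ satisfy the equality in \eqref{eq:L}, so $\ip y{z-\tilde z_s}=\ip\gamma{\tilde z_s-z}$. Expanding the squares and using the inequality in \eqref{eq:L}, we obtain
\begin{equation}\label{eq:dual}
J_\infty-\tilde J_s+\tfrac12\|\tilde z_s-y\|^2\le\tfrac12\|z-y\|^2+G(\gamma),\qquad G(\gamma):=\int_0^\infty\big(\sigma(\gamma)-\gamma\T z\big)\dd t .
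\end{equation}
It suffices to make the right side $O(\eps^2)$. We take $c_0$ small enough for both Prop.~\ref{prop:local} and Prop.~\ref{prop:measure}.

By F2), $\Z$ is the sum of a compact set and a subspace $\mathcal W$. The function $\sigma$ is Lipschitz on $\mathcal W^\perp$, and $\xi$ takes its values there by \eqref{eq:kkt}. Prop.~\ref{prop:measure}, applied in a basis of $\mathcal W^\perp$, gives a $\mathcal W^\perp$-valued $\gamma\in V_s$ within $C\eps^3$ of $\rho*\xi$ in $L^1$ and $L^2$. By \eqref{eq:kkt}, $\sigma(\rho*\xi)\le\rho*(z\T\xi)$ pointwise. Since $z$ is bounded, Fubini's theorem and \eqref{eq:shift} give
\[
G(\gamma)\le G(\rho*\xi)+C\eps^3\le\int\rho(\theta)\ip{\xi^\theta}{z^\theta-z}\dd\theta+C\eps^3\le C\eps^2 .
\]
A smooth cutoff splits $p-\dot p$ into a compactly supported finite measure and an element of $\cH^1$. The two propositions therefore provide $g\in V_s$ with $\|g-\rho*(p-\dot p)\|\le C\eps$. Then $q:=R_1g$ is within $C\eps$ of $\rho*p$ in $H^1(0,\infty)$. By \eqref{eq:kkt}, $\|y-\rho*z\|\le C\eps$, and \eqref{eq:avg} gives $\|y-z\|\le C\eps$.
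\end{proof}

To gain an order for polytopes, we replace $\rho$ by the signed kernel $\varrho:=2\rho-\rho*\rho$. It does not preserve the constraints, so a correction is needed near each switching time. The following proposition serves for both the input and its multiplier. We write $\delta:=1/\Omega$.

\begin{proposition}\label{prop:poly}
Let $\mathcal P$ be a polyhedron, and let $f:[-3t_0,\infty)\to\mathcal P$ be continuous. Suppose that finitely many break points, none larger than $T$, divide the domain into closed intervals on which $f$ is analytic. Let $\mathsf n$ be Lipschitz, with $\mathsf n(t)$ normal to $\mathcal P$ at $f(t)$. For small $\delta$ there is a bounded function $f_c$, supported in $[-t_0,T+1]$ and with $\|f_c\|_{1,\R}\le C\delta^2$, such that $f^\flat:=\varrho*f+\rho*f_c$ satisfies
\[
\sup_{[0,T']}\dist(f^\flat,\mathcal P)\le C\delta^4,\qquad\int_0^{T'}\Big(|f^\flat-f|^2+|\mathsf n\T(f^\flat-f)|\Big)\dd t\le C\delta^3 .
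\]
\end{proposition}
\begin{proof}
Let $t_1,t_2,\dots$ be the break points in $[0,T]$, and put $E_j(t):=\delta(1+|t-t_j|/\delta)^{-5}$. The kernel $\varrho$ reproduces cubic polynomials, and $\int(1+|\theta|/\delta)^6|\varrho|\dd\theta\le C$. Any affine function $g$ of $f$ is the sum of a function with locally Lipschitz third derivative and of multiples of truncated powers of degree $1$, $2$, $3$ at its break points. At distance $d$ from its knot, such a power is reproduced with error at most $C\int_{|\theta|>d}|\theta||\varrho|\dd\theta\le C\delta(1+d/\delta)^{-5}$. Consequently,
\begin{equation}\label{eq:kink}
|\varrho*g-g|\le C\delta^4+C\sum\nolimits_jE_j\quad\text{on }[0,T'],
\end{equation}
where the sum includes only those $t_j$ at which $g$ is not analytic.

Write $\mathcal P=\{y:\ell_i(y)\ge0\text{ for all }i\}$ with finitely many affine $\ell_i$. Choose $r\le t_0$ such that the intervals $[t_j-r,t_j+r]$ are disjoint, and such that on each of $[t_j-r,t_j)$ and $(t_j,t_j+r]$ every $\ell_i(f)$ is either identically zero or positive. With a constant $\Lambda$ to be fixed, set
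\[
d_j:=f(t_j-r)+f(t_j+r)-2f(t_j),\qquad f_c:=\Lambda\sum\nolimits_jd_jE_j1_{[t_j-r,t_j+r]} .
\]
By \eqref{eq:mom}, the function $\rho*(E_j1_{[t_j-r,t_j+r]})$ is at most $CE_j$. It is at least $cE_j$ on $I_j:=[t_j-r/2,t_j+r/2]$, because $\rho$ has mass at least $c$ on $[-\delta,\delta]$. Thus, within $[0,T']$, we have $|f^\flat-f|\le C\delta^4$ outside the $I_j$ and $|f^\flat-f|\le C(\delta^4+E_j)$ on $I_j$.

There are three cases for a constraint on $I_j\cap[0,T']$. If $\ell_i(f(t_j))>0$, then $\ell_i(f^\flat)>0$ for small $\delta$. If $\ell_i(f)$ vanishes near $t_j$, then $d_j$ does not change $\ell_i$, and \eqref{eq:kink} gives $\ell_i(f^\flat)\ge-C\delta^4$. In the remaining case, the linear part of $\ell_i$ takes the value $\ell_i(f(t_j-r))+\ell_i(f(t_j+r))>0$ at $d_j$. For large fixed $\Lambda$ the correction then outweighs the term $CE_j$ in \eqref{eq:kink}, and again $\ell_i(f^\flat)\ge-C\delta^4$. The distance to a polyhedron is at most a constant times the largest constraint violation (Hoffman's bound), which proves the first estimate.

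The normal cone at $f(t)$ is closed, and it is constant on each of the two half-open intervals next to $t_j$. It therefore contains $\mathsf n(t_j)$, so $\mathsf n(t_j)\T f$ is constant on $[t_j-r,t_j+r]$. It follows that $\mathsf n(t_j)\T d_j=0$ and, by \eqref{eq:kink}, that $|\mathsf n(t_j)\T(f^\flat-f)|\le C\delta^4$ on $I_j\cap[0,T']$. Hence $|\mathsf n\T(f^\flat-f)|\le C\delta^4+C|t-t_j|E_j$ there. The second estimate follows from $\int(E_j^2+|t-t_j|E_j)\dd t\le C\delta^3$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 3)]
Here $\nu=0$, so \eqref{eq:ham} holds for all $t\ge-3t_0$. The map $(x,p)\mapsto\proj_\U(-B\T p)$ is continuous, and it is affine on each cell of a finite polyhedral subdivision. A differential equation with a continuous piecewise affine right side has no Zeno behavior: each compact time interval splits into finitely many intervals on which a given solution stays in one cell, \cite{TC} (see also \cite{CPS}). Thus $u$ and $\mu$ are Lipschitz and piecewise analytic in the sense of Prop.~\ref{prop:poly}, and $p\in\cH^3$. Note that $\eps\le Ch_s$ and $\delta\le Ch_s$.

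For $f\in\cH^{r+1}$, apply \eqref{eq:pars} with $\beta=\alpha$ to $F=f-\dot f$. Prop.~\ref{prop:index} then gives
\begin{equation}\label{eq:smooth}
\|f-R_1P_sF\|_{H^1(0,\infty)}\le C\|F-P_sF\|\le Ch_s^r\|e^{\alpha t}f\|_{H^{r+1}(\R)} .
\end{equation}

\emph{Upper approximation.} Use Prop.~\ref{prop:poly} with $\mathcal P=\U$, $f=u$ and $\mathsf n=\mu$. Let $z_c=(x_c,u_c)$ solve the dynamics on $[-t_0,T'+1]$ with $u_c=f_c$ and
\[
(\rho*x_c)(0)=x_0-(\varrho*x)(0)=O(\delta^2).
\]
This condition determines $x_c$, because $\int\rho(\theta)e^{A\theta}\dd\theta\to I$, and it gives $x_c=O(\delta^2)$. On $[T'+1,T'+2]$, steer $x_c$ to zero with an input of size $O(\delta^2)$, and put $z_c=0$ elsewhere. Then $z^\flat:=\varrho*z+\rho*z_c$ is a trajectory from $x_0$. Its state on $[0,T']$, and both components on $[T',\infty)$, differ from those of $z$ by $O(\delta^2)$ in $L^2$ and $L^\infty$. Therefore
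\[
\sup_{t\ge0}\dist(z^\flat(t),\Z)\le C\delta^4,\qquad\|z^\flat-z\|^2+|\ip\xi{z-z^\flat}|\le C\delta^3 .
\]
Split $z=z'+z''$, where $z'$ has compact support and $z''\in\cH^4$. Apply Prop.~\ref{prop:measure} to $2z'-\rho*z'+z_c$, and \eqref{eq:smooth} to $\varrho*z''$. This gives $g\in V_s$ within $Ch_s^3$ of $z^\flat$ in $L^2$ and $L^\infty$. As in part 1), $y:=\mathcal Dg/(1+Ch_s^3)$ is a $\Z$-valued trajectory, and it satisfies \eqref{eq:near} with $h_s^3$ in place of $\eps^2$. The Lipschitz bound on $J_s$ yields $J_s\le J_\infty+Ch_s^3$, and \eqref{eq:basic} bounds $\|z_s-z\|$.

\emph{Lower approximation.} Let $\mathcal P$ be the epigraph of the support function $\sigma_\U$ of $\U$. Use Prop.~\ref{prop:poly} with $f=(\mu,\mu\T u)$ and $\mathsf n=(u,-1)$, so that $\mathsf n\T f=0$. The function $f^\flat=(\mu^\flat,\sigma^\flat)$ vanishes after $T'$ and satisfies $\sigma_\U(\mu^\flat)\le\sigma^\flat+C\delta^4$ on $[0,T']$. Hence
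\[
G\big((0,\mu^\flat)\big)\le C\delta^4-\int_0^{T'}\mathsf n\T(f^\flat-f)\dd t\le C\delta^3,\qquad\|\mu^\flat-\mu\|^2\le C\delta^3 .
\]
By Prop.~\ref{prop:measure}, there is $\mu_s\in V_s$ within $Ch_s^3$ of $\mu^\flat$ in $L^1$ and $L^2$. By \eqref{eq:smooth}, there is $q\in V_s$ within $Ch_s^2$ of $p$ in $H^1$. With $\gamma=(0,\mu_s)$, the right side of \eqref{eq:dual} is at most $Ch_s^3$.
\end{proof}

We turn to Thm.~\ref{thm:sharp}. By \eqref{eq:basic}, its first three parts reduce to lower bounds on the distance from $z$ to $V_s$. Fix $\Phi\in C_c^\infty(0,1)$ such that $\Phi'(1/2)\ne0$ and $b:=\Phi'''$ has unit $L^2$ norm. Given an interval $I=[t',t'']\subset[0,\infty)$ of length at least $(2N-1)\Delta$, define
\[
f_{[i]}:=\int_0^1f\big(t'+(i+\theta)\Delta\big)\,b(\theta)\dd\theta,\qquad H(f):=\big(f_{[i+k]}\big)_{0\le i,k<N}.
\]
Since $b$ annihilates quadratics, $f_{[i]}=O(\Delta^3)$ on cells where $f$ has a bounded third derivative.

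\begin{proposition}\label{prop:hankel}
If $g$ solves a homogeneous linear differential equation with constant coefficients and of order at most $d$, then
\[
\|f-g\|_{2,I}^2\ge\frac\Delta N\min_{\operatorname{rank}Y\le d}\|H(f)-Y\|_{\mathrm F}^2,
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. This applies to every $g\in V_s$, with $d=s$. For the Laguerre basis, $f\in L^2$ and a fixed $\bar t>0$, the function $P_sf$ is within $Ce^{-\sqrt s}$, uniformly on $[0,\bar t]$, of such a solution with $d=\lceil C\sqrt s\rceil$.
\end{proposition}
\begin{proof}
The shifts of $g$ span a space of dimension at most $d$, so $\operatorname{rank}H(g)\le d$. Each coefficient occurs at most $N$ times in $H$, and Bessel's inequality gives $\|H(f-g)\|_{\mathrm F}^2\le(N/\Delta)\|f-g\|_{2,I}^2$.

The Laguerre functions are $\sqrt{2\lambda}\,e^{-\lambda t}L_k(2\lambda t)$, and $|L_k(\zeta)|\le\sum_i(k|\zeta|)^i/(i!)^2\le e^{2\sqrt{k|\zeta|}}$. Thus $P_sf$ is entire and is bounded by $Ce^{C\sqrt s}$ on the disk of radius $2\bar t$. Its Taylor polynomial of degree $d-1$ has error at most $Ce^{C\sqrt s}2^{-d}$ on $[0,\bar t]$, which proves the last claim.
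\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sharp}]
1) Let $f$ be a component of $u$ whose derivative jumps at $t_*>0$. Take a fixed interval $I\subset(0,\infty)$ centered at $t_*$ that contains no other break point, and divide it into $2N-1$ cells of width $\Delta$. The middle coefficient $f_{[N-1]}$ equals $\Phi'(1/2)\Delta$ times the jump, up to $O(\Delta^2)$. All other coefficients are $O(\Delta^3)$. So $H(f)$ is a nonzero constant times $\Delta$ times the antidiagonal permutation matrix, up to an error of operator norm $O(\Delta^2)$. For large $N$, all its singular values exceed $c\Delta$. With $N=2d$, Prop.~\ref{prop:hankel} gives $\|f-g\|^2_{2,I}\ge cd^{-3}$. Both claims follow, with $d=s$ and $d=\lceil C\sqrt s\rceil$ respectively.

2) We take $\dot x=-u_1$ with $u\in\R^2$, prescribe the solution, and then construct $\U$. The map $\Lambda_0(v):=v+2v(v^2-1)_+$ has a Lipschitz inverse. Let $p_0$ solve $\ddot p_0=\Lambda_0^{-1}(p_0)$ with $p_0=e^{2-t}$ for $t\ge2$. Put $v_0:=\ddot p_0$ and $y_0:=(v_0^2-1)_+$. For $t<2$ we have $p_0>1$ and $\dot p_0<0$. There $v_0$ is smooth, $v_0>1$, $\dot v_0<0$, and $p_0-v_0=2v_0y_0$.

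For $j\ge1$ divide $I_j:=[\frac1{j+1},\frac1j]$ into $2N_j$ cells of width $\Delta_j$, where $N_j:=2^j$. Let $r_i=\pm1$ be the Rudin--Shapiro signs, for which $|\sum_{i<2N_j}r_i\zeta^i|\le2\sqrt{N_j}$ on the unit circle, \cite{Rudin}. Define
\[
\Psi(t):=\sum_{j\ge1}\Delta_j^3\sum_{0\le i<2N_j}r_i\,\Phi'\Big(\frac{t-1/(j+1)}{\Delta_j}-i\Big).
\]
Then $\ddot\Psi$ is Lipschitz, and $\Psi$ vanishes on a neighborhood of $[1,\infty)$. For small fixed $\eta>0$ put
\[
p:=p_0+\eta\Psi,\qquad x:=-\dot p,\qquad v:=\ddot p,\qquad x_0:=x(0).
\]
Let $y=y_0$ on $[1,\infty)$, and continue $y$ to $[0,1]$ by $y\dot y=(p-v)\dot v$. On $[0,1]$, the functions $v$, $y$ and $(p-v)/y$ differ from $v_0$, $y_0$ and $2v_0$ by $O(\eta)$ in the Lipschitz norm. So $y$ is positive, and both $v$ and the slope $\mathrm dy/\mathrm dv=(p-v)/y$ decrease strictly. Hence $y=\Gamma(v)$ with $\Gamma$ convex on $[v(1),v(0)]$. Continue $\Gamma$ by $v^2-1$ to the left and by its tangent to the right, which gives a convex $C^1$ function.

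Let $\U$ be the intersection of $\{u_2\ge\Gamma(u_1)\}$ with a large closed ball. It has $0$ in its interior. For $u=(v,y)$, the multiplier $\mu=(p-v,-y)$ equals $y\,(\Gamma'(v),-1)$ for $t<2$ and vanishes afterwards. Thus \eqref{eq:kkt} holds, and $(x,u)$ is optimal by \eqref{eq:cost}.

On $I_j$, with $N=N_j$ and $\Delta=\Delta_j$, we have $H(v)=\eta\Delta\,(r_{i+k})+H(v_0)$ and $\|H(v_0)\|_{\mathrm F}\le CN\Delta^3$. The matrix $(r_{i+k})$ has Frobenius norm $N$. Up to a reversal of columns it is a section of a convolution operator, so its operator norm is at most $2\sqrt N$. For $d\le N/8$, its squared Frobenius distance from the matrices of rank at most $d$ is therefore at least $N^2-4Nd\ge N^2/2$. For large $d$ take the least $j$ with $2^j\ge8d$. Prop.~\ref{prop:hankel} gives
\[
\|v-g\|_{2,[0,1]}^2\ge cN_j\Delta_j^3\ge cd^{-2}(\log d)^{-6},
\]
and the claims follow as in part 1).

3) Choose $\lambda>0$ different from all exponents, and take $\dot x=-\lambda u$ and $x_0=1$. Then $x=u=e^{-\lambda t}$. The description of $V_s^\perp$ before \eqref{eq:pars} gives $\|x-P_sx\|=|\Theta_s(\lambda)|/\sqrt{2\lambda}$. Since $S_s$ is bounded, the exponents do not accumulate at $\lambda$, so $|\lambda-\bar\lambda_k|^2\ge c(1+|\lambda_k|^2)$. By \eqref{eq:log}, $|\Theta_s(\lambda)|$ is bounded away from zero.

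4) Let $\phi:=(1+\sqrt5)/2$, and take the exponents
\[
3^{-j}(\log\phi+\ii\pi l),\qquad j\ge1,\quad l\text{ odd},\quad|l|\le3^j .
\]
Each $j$ contributes at least a fixed amount to $S_s$, so $S_s\to\infty$. Write
\[
\prod_{j\ge1}\big(1+\zeta^{3^j}-\zeta^{2\cdot3^j}\big)=\sum_{i\ge0}a_i\zeta^i,\qquad|\zeta|<1 .
\]
By uniqueness of ternary expansions, $|a_i|\le1$, $a_0=1$ and $a_1=a_2=0$. Since $1-\phi^{-1}-\phi^{-2}=0$, the product vanishes at every $e^{-\lambda_k}$. The exponents are distinct, so the bounded function $\psi(t):=a_{\lfloor t\rfloor}$ satisfies $\int_0^\infty\psi\gamma\dd t=0$ for all $\gamma\in V_s$ and all $s$.

Consider $\dot x=-u$, $|u|\le1$, $x_0=2$. The system \eqref{eq:kkt} is solved by $u=\min\{1,e^{1-t}\}$, $p(t)=\int_t^\infty x$ and $\mu=p-u$. The multiplier $\mu$ is positive on $[0,1)$ and zero afterwards. Let $z_\eta$ be the trajectory from $x_0$ with input $u_\eta:=u+\eta(1_{[0,1)}-1_{[3,4)})$. By \eqref{eq:cost}, its cost is $J_\infty-\eta\int_0^1\mu\dd t+O(\eta^2)$. Fix $\eta\in(0,1/4]$ for which this is less than $J_\infty$. We have $|u_\eta-\eta\psi|\le1$ everywhere, and hence
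\[
\ip{u_\eta}\gamma=\int_0^\infty(u_\eta-\eta\psi)\gamma\dd t\le\int_0^\infty|\gamma|\dd t\qquad\forall\gamma\in V_s .
\]
Thus $P_sz_\eta$ is feasible for \eqref{eq:L}, and $\tilde J_s\le\frac12\|z_\eta\|^2<J_\infty$ for all $s$. On the other hand, $J_s\to J_\infty$ by Thm.~\ref{thm:main}.
\end{proof}

\section{Conclusion}
Within the class of problems satisfying E1) and E2), the upper approximation converges to the true cost for every problem exactly when the basis is complete, and its error is bounded by the square of Newman's index. The tightest lower approximation obeys the same bound under F1) and F2), but it can miss the true cost for a complete basis that violates F1). In the worst case over convex constraints, the Laguerre basis has order one and the odd-part basis has order two. For polytopic input constraints without state constraints, and an optimal input with a corner, both errors are of exact order $s^{-3/2}$ and $s^{-3}$ for these two bases. In either setting, no basis satisfying A1) and A2) has a higher order than the odd-part basis.

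\end{document}
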